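\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\title{Estimating Average Treatment Effects without Unconfoundedness\\ via Multiscale Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment effects are usually estimated from observational data by assuming unconfoundedness. We determine how accurately they can be estimated when this assumption is dropped and no instrument is observed. We require that the expected potential outcomes have smoothness $s>d/2$ in the $d$ covariates and that subjects do not select on their gain from treatment. Hidden confounding is otherwise arbitrary. If the unknown propensity score has smoothness exactly $r<s$ everywhere, the minimax rate for the average treatment effect is
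$n^{-(s-r)/\max\{2s,\,s+r+d/2\}}$.
The rate improves as the propensity score gets rougher, and it approaches $n^{-1/2}$ as $r\to0$. For homogeneous effects, we construct a confidence interval that is valid for every propensity score. Its length depends on how the variation of the propensity score is spread over scales, and this dependence is optimal up to logarithms. A refinement attains the regression discontinuity rate, up to a factor $\sqrt{\log\log n}$, without being told where the discontinuity is. The methods need neither positivity nor knowledge or smoothness of the covariate density.
\end{abstract}

\section{Introduction}
Decisions in medicine, economics and public policy rest on estimates of the average treatment effect (ATE), and many of these estimates come from observational data. The standard route assumes \emph{unconfoundedness}: given the recorded covariates $X$, the treatment $T$ is independent of the potential outcomes. This is rarely certain. Consider patients who arrive at a hospital over the course of a year. The sicker ones are treated more often, and the record captures their condition only in part.

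The same data may nevertheless contain an experiment. The mix of patients changes slowly with the seasons, whereas the chance of being treated changes with every shift, depending on who is on duty. Even if the roster was never recorded, it leaves a trace. The propensity score $\pi(x)=\E[T\mid X=x]$ is a rougher function of time than the expected potential outcomes are.

\citet{hatt} asked which constraints unconfoundedness places on the outcomes, and how an estimator can use them. Their orthogonal regularizer fits the pseudo outcome $Y-\psi T$ by $f(X)+\epsilon(T-\pi(X))$, where $\psi$ is the effect, $f$ is an outcome model and $\epsilon$ is a free parameter. Our starting point is that $\epsilon$ absorbs the very moment that unconfoundedness restricts. What remains of the regularizer is the equation $\E[Y\mid X]=f(X)+\psi\pi(X)$. For a homogeneous effect, this equation holds under arbitrary hidden confounding, and it determines $\psi$ whenever no multiple of $\pi$ can be absorbed into the outcome model.

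In this paper, we find out how much this equation reveals. The difficulty is that nobody tells us where or at which scale the propensity score is rough, and that its useful fluctuations may be too fine to estimate. Our \textbf{contributions} are the following.
\begin{enumerate}
\item We determine the minimax rate for the ATE without unconfoundedness, up to constants, for heterogeneous effects and an unknown covariate density (Theorem~\ref{thm:ate}).
\item For homogeneous effects, we give a confidence interval that makes no assumption on the propensity score. A lower bound shows that its length is optimal, up to logarithms, across arbitrary patterns of roughness (Theorem~\ref{thm:ci}).
\item We show that localized roughness, such as a jump across an unknown surface, can be found and used at almost no cost (Theorem~\ref{thm:local}).
\end{enumerate}

\section{Related Work}
We first discuss optimality theory under unconfoundedness and then the approaches that do without it.

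Under unconfoundedness, orthogonal scores give root-$n$ estimators \citep{chernozhukov}. Optimal rates have been studied for smoothness classes \citep{robins,newey,kennedy} and for black-box learners \citep{balakrishnan,gu,hu}. In all of this work, roughness of the propensity score is a cost.

Identification through a nonlinear propensity score goes back to selection models \citep{heckman} and has been extended to semiparametric index models \citep{escanciano}. Closest to our work is the two-stage curvature identification of \citet{guo}. They fit the treatment by machine learning, project out a basis for the direct effect, and obtain asymptotic inference when the remaining instrument is strong enough. Fuzzy regression discontinuity designs use a jump of the propensity score at a known cutoff \citep{hahn,noack} or at an estimated one \citep{porter}. In spatial statistics, effects are identified when the exposure is unconfounded at the finest scales \citep{guan,datta}. In our model the finest scale, $T-\pi(X)$, is confounded as well, so only intermediate scales can be used. The principle of identification is thus known. To our knowledge, the minimax rates, and intervals that adapt to an arbitrary propensity score, are not.

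Several of our tools are borrowed. Using the treatments of other subjects as an instrument is the idea of split-sample \citep{angrist} and preference-based \citep{brookhart} instruments. The stochastic error at a single scale has the form familiar from many weak instruments \citep{chao,mikusheva} and quadratic functionals \citep{bickel}. Our intervals invert tests as in \citet{anderson}, with an allowance for worst-case bias as in \citet{armstrong} and \citet{noack}. Our roughness condition is a local form of self-similarity \citep{gine}. The two nested partitions of our ATE estimator resemble those of \citet{kennedy}, and determinants remove the bias of least squares in volume sampling \citep{derezinski}.

\section{Problem Setup}
We observe an i.i.d.\ sample $\cD=\{(X_i,T_i,Y_i)\}_{i=1}^n$ with $X_i\in[0,1]^d$ and $T_i\in\{0,1\}$. The potential outcomes are $Y(0)$ and $Y(1)$. Write
\[
f(x)=\E[Y(0)\mid X=x],\qquad \tau(x)=\E[Y(1)-Y(0)\mid X=x].
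\]
The target is the ATE, $\psi=\E[\tau(X)]$. The effect is \emph{homogeneous} if $\tau$ is constant.

Fix $s>d/2$ and let $q=\lfloor s\rfloor$. For $0<a\le s$, let $\cH^a(L)$ consist of the functions that, on every cube of side $h$ in $[0,1]^d$, are uniformly within $Lh^a$ of a polynomial of degree at most $q$. This is a H\"older--Zygmund class of order $a$.

\medskip\noindent\textbf{Assumption 1} (\emph{Consistency and boundedness.}) \textit{$Y=Y(T)$ and $|Y(0)|,|Y(1)|\le1$. The covariates have a density with values in $[1/\Lambda,\Lambda]$.}

\medskip\noindent\textbf{Assumption 2} (\emph{No selection on gains.}) \textit{$\E[Y(1)-Y(0)\mid X,T]=\tau(X)$.}

\medskip\noindent\textbf{Assumption 3} (\emph{Smoothness.}) \textit{$f,\tau\in\cH^s(L)$.}

\medskip
Assumption~2 is a standard condition in instrumental variable analyses \citep{hernan}. It holds, for instance, if individual effects depend only on $X$. It places no restriction on the dependence between $T$ and $Y(0)$. Assumption~3 concerns the whole population at $x$. The regressions of $Y$ on $X$ within the two treatment groups may be rough. We do not assume positivity.

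A \emph{cube of level $j$} is a dyadic cube of side $2^{-j}$. Let $V_j$ be the space of functions that are polynomials of degree at most $2q$ on each cube of level $j$. Let $\Pi_j$ be the orthogonal projection onto $V_j$ in $L^2(P_X)$, whose norm is $\|\cdot\|$. The \emph{spectrum} of the propensity score is the sequence
\[
e_l(\pi)=\|(\Pi_l-\Pi_{l-1})\pi\|,\qquad l\ge1 .
\]
We write $|\cdot|$ for Euclidean and operator norms and for the length of an interval. The constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d,s,L,\Lambda$ and on the parameters $r,\kappa,\alpha$ where these appear. The procedures may use these numbers. Throughout, $n$ exceeds such a constant.

\section{Multiscale Orthogonality for Estimating Average Treatment Effects}
We replace the single constraint implied by unconfoundedness with an approximate constraint at each scale. We then show how to impose these constraints when both the propensity score and the covariate density are unknown.

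\subsection{Smoothness as Orthogonality Constraint}
Let $\mu(x)=\E[Y\mid X=x]$. At the true propensity score and any candidates $(\tilde\psi,\tilde f,\epsilon)$, the population regularizer of \citet{hatt} splits as
\begin{align*}
&\E\big[(Y-\tilde\psi T-\tilde f(X)-\epsilon(T-\pi(X)))^2\big]\\
&\qquad=\|\mu-\tilde f-\tilde\psi\pi\|^2+\E\big[(Y-\mu(X)-(\tilde\psi+\epsilon)(T-\pi(X)))^2\big].
\end{align*}
After minimizing over $\epsilon$, only the first term depends on $(\tilde\psi,\tilde f)$. That term has nothing to do with unconfoundedness, because Assumptions 1 and 2 alone give
\begin{equation}\label{eq:reduced}
\mu=f+\tau\pi .
\end{equation}
With Assumption~3, this yields our \emph{orthogonality constraint}. For every level $j$ and every function $z$ orthogonal to $V_j$,
\begin{equation}\label{eq:constraint}
\big|\E[(Y-\tau(X)T)\,z(X)]\big|\le L2^{-js}\|z\| .
\end{equation}
The constraint is informative when $z$ is correlated with $T$. The natural choice is $z=(\Pi_l-\Pi_j)\pi$ with $l>j$.

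\subsection{Proposed Framework}
\subsubsection{Residual Moments}
The projections $\Pi_j$ are unknown, and the signal can be smaller than the bias of their least squares estimates. We therefore use determinants, which can be estimated without bias.

Fix levels $j<l$ and a cube $Q$ of level $j$. Let $\phi_1,\dots,\phi_D$ be an orthonormal basis in $L^2(Q,dx)$ of the polynomials of degree at most $2q$. Let $\phi_0$ run through an orthonormal basis in $L^2(Q,dx)$ of the restriction of $V_l$ to $Q$. All these functions are zero outside $Q$. For a bounded function $W$ of one observation, form the $(D+1)\times(D+1)$ matrix with rows
\begin{equation}\label{eq:rows}
\E\big[\phi_i(X)\,\big(W,\phi_1(X),\dots,\phi_D(X)\big)\big],\qquad i=0,\dots,D .
\end{equation}
Let $v_Q(W)$ be the vector of its determinants, one for each $\phi_0$, and let $v(W)$ stack these vectors over $Q$. To estimate it, take $D+1$ disjoint folds of $m$ observations and replace the expectation in row $i$ by the average over fold $i$. Call the result $\hat v(W)$, and let $\hat v'(W)$ be a copy computed from other folds. All three vectors are linear in $W$.

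\begin{lemma}\label{lem:moments}(Residual moments.)
Let $w(x)=\E[W\mid X=x]$. Then $v(W)=v(w(X))$, which we abbreviate to $v(w)$, and
\begin{equation}\label{eq:norm}
|v_Q(W)|\asymp\|\one_Q(\Pi_l-\Pi_j)w\| .
\end{equation}
If $|W|\le1$ and $2^{jd}\le m$, then $\hat v(W)$ is unbiased and its covariance matrix has norm at most $C/m$. In this case, for every diagonal matrix $\Delta$,
\begin{equation}\label{eq:bilinear}
\Var\big(\hat v(T)^\top\Delta\,\hat v'(W)\big)\le C\,\frac{|\Delta v(T)|^2+|\Delta v(W)|^2}{m}+C\,\frac{\tr\Delta^2}{m^2}.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{apx:moments}. The constants do not depend on $j$ or $l$.

\subsubsection{Estimator of the ATE}\label{sec:estimator}
Suppose that $\pi$ has smoothness $r\in(0,s)$. Choose dyadic lengths
\begin{equation}\label{eq:scales}
h=2^{-j}\asymp n^{-1/\max\{2s,\,s+r+d/2\}},\qquad H\asymp h^{1-r/s},
\end{equation}
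and let $l=j+j_0$ for a large constant $j_0$. A \emph{block} $B$ is a dyadic cube of side $H$. Write $x_Q$ and $x_B$ for centers. Let $b_B(x)$ be the vector of monomials of degree at most $q$ in $(x-x_B)/H$, set to zero outside $B$. The empirical constraint on $B$ is
\[
\hat S_B(W)=\frac1{h^{2r}H^d}\sum_{Q\subset B}b_B(x_Q)\;\hat v_Q(T)^\top\hat v'_Q(W).
\]
Solving $\hat S_B(Y-Tb_B^\top\beta)=0$ directly would leave a ratio bias in each block, which does not average out. We use three equal parts of the sample instead.
\begin{enumerate}
\item From the first part, compute $\lceil24\log n\rceil$ independent copies of the matrix $\hat S_B(Tb_B^\top)$. Let $R_B$ be the inverse of their entrywise median, or zero if the median is singular.
\item Start at $\beta_B^{(0)}=0$. For a large constant number $i_0$ of steps, each with an equal and fresh share of the second part, set
\[
\beta_B^{(i+1)}=\beta_B^{(i)}+R_B\,\hat S_B^{(i)}\big(Y-Tb_B^\top\beta_B^{(i)}\big).
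\]
\item Average $\hat\tau=\sum_Bb_B^\top\beta_B^{(i_0)}$ over the covariates of the third part. Clip the average to $[-2,2]$ to obtain $\hat\psi$.
\end{enumerate}

\subsubsection{Confidence Interval for a Homogeneous Effect}\label{sec:interval}
For a homogeneous effect we need no information about $\pi$. Let $J=\lceil(2/d)\log_2n\rceil$, $M=\lceil8\log(2J/\alpha)\rceil$ and $m=\lfloor n/(2(D+1)M)\rfloor$. For each $1\le l\le J$, use the coarse level $j=\min\{l-1,\lfloor d^{-1}\log_2m\rfloor\}$. Let $A_l$ and $E_l$ be the medians of $M$ independent copies of $\hat v(T)^\top\hat v'(Y)$ and $\hat v(T)^\top\hat v'(T)$, respectively. Put
\[
\sigma_l=2^{-ls}+m^{-1/2},\qquad \nu_l=2^{ld/2}/m .
\]
For large constants $C_1$ and $C_2$, the interval is
\[
I=\Big\{\tilde\psi\in[-2,2]:\ |A_l-\tilde\psi E_l|\le C_2\big(\sigma_l\sqrt{E_l}+\nu_l\big)\text{ for all $l\le J$ with }E_l\ge C_1\nu_l\Big\}.
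\]
Both $\hat\psi$ and $I$ can be computed in time polynomial in $n$.

\subsection{Intuition: Why a Rough Propensity Score Helps}
Slow variation in the treatment is confounded by $f$. Variation from one subject to the next is confounded by unrecorded characteristics. Variation in between is too fast for the first kind of confounding and is shared by neighboring subjects, which averages out the second.

Suppose that $\pi$ fluctuates with amplitude $e$ at scale $h$. By \eqref{eq:reduced}, the mean outcome then fluctuates by $\psi e$, up to a contribution $h^s$ from $f$. Comparing the two fluctuations gives an error of about
\[
\frac{h^s}{e}+\frac{1}{e\sqrt n}+\frac{h^{-d/2}}{ne^2}.
\]
The first term is bias, the second is outcome noise, and the third is the price of not knowing the signs of the $h^{-d}$ fluctuations. The third term can be small even when no single sign can be estimated. All three terms decrease in $e$. The next results make this precise and show that no method can do much better.

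\subsection{Theoretical Results}
Call $\pi$ \emph{$r$-rough} with constant $\kappa>0$ if $\pi\in\cH^r(L)$ and
\[
\int_Q(\pi-p)^2\,dx\ge\kappa^2h^{2r+d}
\]
for every dyadic cube $Q$ of side $h$ and every polynomial $p$ of degree at most $2q$. Thus $\pi$ has smoothness $r$ and is nowhere smoother. Let $\mathcal P_r$ be the set of distributions that satisfy Assumptions 1--3 and have such a propensity score.

\begin{theorem}\label{thm:ate}(Minimax rate.)
Let $0<r\le s$, and let $\kappa$ be small enough in terms of $d,s,r,L$. Then
\[
\inf_{\tilde\psi}\sup_{P\in\mathcal P_r}\big(\E_P(\tilde\psi-\psi)^2\big)^{1/2}\ \asymp\ n^{-\frac{s-r}{\max\{2s,\ s+r+d/2\}}},
\]
where the infimum is over all estimators. For $r<s$, the estimator $\hat\psi$ attains the upper bound, and it does so for every $\kappa>0$. The lower bound already holds for uniform covariates, $1/4\le\pi\le3/4$, and an effect that is the same for every subject.
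\end{theorem}

The proof is in Appendices~\ref{apx:ate} and~\ref{apx:lower}. There are three regimes.
\begin{itemize}
\item For $r\le s-d/2$, the rate is $n^{-(s-r)/(2s)}$, and knowing $\pi$ would not improve it. It approaches the parametric rate as $r\to0$.
\item For $s-d/2<r<s$, the scale $h$ in \eqref{eq:scales} is finer than $n^{-1/(2r+d)}$, the resolution at which $\pi$ can be estimated. The optimal estimator uses fluctuations that it cannot recover.
\item For $r=s$, no estimator is uniformly consistent.
\end{itemize}

For a homogeneous effect, roughness need not be assumed, since the data can certify it. For a nonnegative sequence $e=(e_l)_{l\ge1}$, define
\[
\rho_n(e)=\min\Big\{1,\ \inf_{l\ge1}\Big(\frac{2^{-ls}+n^{-1/2}}{e_l}+\frac{2^{ld/2}}{ne_l^2}\Big)\Big\}.
\]

\begin{theorem}\label{thm:ci}(Inference for every propensity score.)
Consider the distributions that satisfy Assumptions 1--3 with a homogeneous effect.
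\begin{enumerate}
\item Under each of them, with probability at least $1-\alpha$,
\[
\psi\in I\qquad\text{and}\qquad |I|\le C\rho_m(e(\pi))\le C'\rho_n(e(\pi))\log\log n .
\]
\item Let $e$ be any nonnegative sequence with $\sum_le_l\le c$, possibly depending on $n$. For every estimator $\tilde\psi$, one of these distributions has $e_l(\pi)\ge e_l$ for all $l$ and satisfies
\[
P\Big(|\tilde\psi-\psi|\ge c\,\rho_n(e)/\sqrt{\log n}\Big)\ge\tfrac38 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{apx:ci} and~\ref{apx:lower}. For a fixed distribution, $\rho_n(e(\pi))\to0$ exactly when $\sup_l2^{ls}e_l(\pi)=\infty$. The length bound therefore tends to zero as soon as $\pi$ is less smooth, in mean square, than $f$ is assumed to be.

The spectrum does not record where the fluctuations are. More can be gained when they are concentrated and strong enough to be located. Let $N_l(t)$ be the number of cubes $Q$ of level $l-1$ with $\|\one_Q(\Pi_l-\Pi_{l-1})\pi\|\ge t$.

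\begin{theorem}\label{thm:local}(Localized roughness.)
There is an interval $I'$, computed without knowledge of $\pi$, such that under Assumptions 1--3 with a homogeneous effect, with probability at least $1-\alpha$, we have $\psi\in I'$ and
\[
|I'|\le\frac Ct\left(2^{-l(s+d/2)}+\sqrt{\frac{\log\log n}{nN_l(t)}}\right)
\quad\text{for all $l\ge1$ and all }t\ge C\sqrt{\frac{\log n}{n}} .
\]
\end{theorem}
The proof is in Appendix~\ref{apx:ci}. Intersecting $I$ and $I'$, each at level $\alpha/2$, gives one interval with both guarantees.

\medskip\noindent\textit{Remark.} (What the data say about unconfoundedness.) An estimate that relies on unconfoundedness falls outside $I$ once its error exceeds $|I|$. Confounding bias larger than about $\rho_n$ can thus be detected. Conversely, our lower bounds compare an unconfounded distribution with a confounded one, so much smaller bias cannot be detected in general. In the homogeneous model, this quantifies the constraint that \citet{hatt} asked about.

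\section{Examples}
\textbf{An unrecorded roster.} Let $d=1$, with $X$ the arrival time. Suppose that $\pi$ is constant on each of $K=2^l$ equal shifts and changes by at least a fixed amount between consecutive shifts. Then $e_l(\pi)\asymp1$, so
\[
\rho_n(e(\pi))=O\big(K^{-s}+n^{-1/2}+\sqrt K/n\big).
\]
For $n^{1/(2s)}\le K\le n$, the interval has length $O(n^{-1/2}\log\log n)$ under arbitrary hidden confounding. It still shrinks for $K=n^a$ with $1<a<2$, when almost all shifts contain no patient. The procedure is not given $K$.

\medskip\noindent\textbf{An unknown discontinuity.} Let $\pi$ be Lipschitz on each side of a smooth surface and jump across it by at least a fixed amount. Suppose that, for large $j$, the surface meets order $2^{j(d-1)}$ cubes of level $j$ and cuts a fixed fraction of them into parts of comparable volume. Constants in this example may depend on $\pi$.

Here $\|\pi-\Pi_j\pi\|^2\asymp2^{-j}$. Every window of a sufficiently large fixed number of levels therefore contains an $l$ with $e_l(\pi)^2\ge c2^{-l}$. The cubes that miss the surface contribute $O(2^{-2l})$ in total, and each other cube contributes $O(2^{-ld})$. Hence $N_l(c2^{-ld/2})\ge c2^{l(d-1)}$. Taking $2^{-l}\asymp n^{-1/(2s+1)}$ in Theorem~\ref{thm:local} gives
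\[
|I'|=O\big(n^{-s/(2s+1)}\sqrt{\log\log n}\big).
\]
The exponent cannot be improved even if $\pi$ is known. For uniform covariates and $1/4\le\pi\le3/4$, this follows from Lemma~\ref{lem:hide} below: take for $g$ a mollification of $\pi$ at scale $h=n^{-1/(2s+1)}$, so that $g\in\cH^s(Ch^{-s})$ and $\|\pi-g\|^2\le Ch$, and take $\delta=ch^s$.

\section{Conclusion}
A smooth outcome model constrains the treatment effect even when the treatment is confounded, provided that the propensity score is rougher than the outcomes. We determined the minimax rate at which this constraint reveals the ATE. For homogeneous effects, we gave intervals that measure the available roughness from the data.

Smoothness of the expected potential outcomes replaces unconfoundedness as the identifying assumption, as it does in regression discontinuity designs, and it needs the same kind of substantive justification. Our results do not cover $s\le d/2$ or selection on gains. The estimator of Theorem~\ref{thm:ate} uses $r$, and the two bounds of Theorem~\ref{thm:ci} differ by logarithmic factors. We have not optimized constants or evaluated the methods empirically.

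\appendix

\section{Proof of Lemma~\ref{lem:moments}}\label{apx:moments}
Let $\Gamma_Q$ be the Gram matrix of $\phi_1,\dots,\phi_D$ in $L^2(P_X)$. Its eigenvalues lie in $[1/\Lambda,\Lambda]$. By the Schur complement formula, the determinant of \eqref{eq:rows} is
\[
\det\Gamma_Q\cdot\E[\phi_0(X)\,(w-\Pi_jw)(X)] .
\]
Hence $|v_Q(W)|/\det\Gamma_Q$ is the supremum of $\E[z(X)(w-\Pi_jw)(X)]$ over $z\in V_l$ supported on $Q$ with $\int z^2dx=1$. Normalizing by $\|z\|=1$ instead changes the supremum by a factor of at most $\sqrt\Lambda$ and turns it into $\|\one_Q(\Pi_l-\Pi_j)w\|$. This proves \eqref{eq:norm}.

A determinant is linear in each row and the estimated rows are independent, so $\hat v(W)$ is unbiased. Fix a vector $u=(u_Q)$. Let $z_Q$ be the combination of the functions $\phi_0$ on $Q$ with coefficients $u_Q$, so that $\int z_Q^2dx=|u_Q|^2$. Then $u^\top\hat v(W)$ is the average of a kernel $k(O_0,\dots,O_D)$ over all ways of taking one observation $O_i$ from each fold $i$. Put $K=2^{jd}$. Since $|\phi_i|\le C\sqrt K$ for $i\ge1$,
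\[
|k|\le CK^D\sum_Q|z_Q(X_0)|\,\one\{X_0,\dots,X_D\in Q\}.
\]
Let $U\subset\{0,\dots,D\}$ have $a\ge1$ elements. The conditional mean $\E[k\mid O_U]$ vanishes unless all $X_i$ with $i\in U$ lie in one cube $Q$. In that case its absolute value is at most $CK^{a-1}|z_Q(X_0)|$ if $0\in U$, and at most $CK^{a-1/2}|u_Q|$ if $0\notin U$. Either way, its second moment is at most $CK^{a-1}|u|^2$. The Hoeffding decomposition and $K\le m$ give
\[
\Var(u^\top\hat v(W))\le C\sum_{a=1}^{D+1}m^{-a}K^{a-1}|u|^2\le C|u|^2/m .
\]
Finally, let $\Sigma$ and $\Sigma'$ be the covariance matrices of $\hat v(T)$ and $\hat v'(W)$. By independence, the variance in \eqref{eq:bilinear} equals
\[
v(W)^\top\Delta\Sigma\Delta v(W)+v(T)^\top\Delta\Sigma'\Delta v(T)+\tr(\Delta\Sigma\Delta\Sigma'),
\]
and \eqref{eq:bilinear} follows. \qed

\medskip
We use two facts repeatedly below. First, by \eqref{eq:norm}, if $w$ is uniformly within $\gamma$ of a polynomial of degree at most $2q$ on $Q$, then
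\begin{equation}\label{eq:poly}
|v_Q(w)|\le C\gamma\,2^{-jd/2}.
\end{equation}
Second, by the inequalities of Chebyshev and Hoeffding, the median of $M$ independent copies of a random variable is within two standard deviations of its mean with probability at least $1-\exp(-M/8)$.

\section{Proof of the Upper Bound in Theorem~\ref{thm:ate}}\label{apx:ate}
For $r=s$ the bound is trivial, so let $r<s$. Put $\delta=h^{s-r}$, which is the claimed rate, and $\eta=\delta H^{-d/2}$. By \eqref{eq:scales},
\begin{equation}\label{eq:balance}
H^s\asymp\delta,\qquad \frac1{nh^{2r}}+\frac1{n^2h^{4r+d}}\le C\delta^2,\qquad \eta\asymp\delta^{1-d/(2s)} .
\end{equation}
Both $h/H$ and $\eta$ tend to zero as powers of $n$. Also $h^{-d}\le Cn^{d/(2s)}$, so Lemma~\ref{lem:moments} applies to every fold used. Write $S_B(W)=\E\hat S_B(W)$.

\medskip\noindent\textbf{Step 1: signal.} On each cube $Q$ of level $j$,
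\begin{align*}
\|\one_Q(\Pi_l-\Pi_j)\pi\|^2&=\|\one_Q(\pi-\Pi_j\pi)\|^2-\|\one_Q(\pi-\Pi_l\pi)\|^2\\
&\ge\big(\kappa^2/\Lambda-\Lambda L^22^{-2rj_0}\big)h^{2r+d}.
\end{align*}
For large $j_0$, this bound, \eqref{eq:norm} and \eqref{eq:poly} give $|v_Q(\pi)|^2\asymp h^{2r+d}$.

\medskip\noindent\textbf{Step 2: the population equation.} Let $G_B=S_B(Tb_B^\top)$. Let $p_Q$ be a polynomial of degree at most $q$ that is within $Lh^r$ of $\pi$ on $Q$. For a component $b$ of $b_B$, the product $(b-b(x_Q))p_Q$ has degree at most $2q$, and $|b-b(x_Q)|\le Ch/H$ on $Q$. By \eqref{eq:poly},
\[
|v_Q(b\pi)-b(x_Q)v_Q(\pi)|\le C(h/H)\,h^{r+d/2}.
\]
Therefore
\[
G_B=\frac1{h^{2r}H^d}\sum_{Q\subset B}|v_Q(\pi)|^2\,b_B(x_Q)b_B(x_Q)^\top+O(h/H).
\]
By Step~1, the leading matrix lies between two constant multiples of a Riemann sum for the Gram matrix of the monomials on a unit cube. Thus $|G_B|+|G_B^{-1}|\le C$.

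Choose $\beta_B$ such that $\tau_B=\tau-b_B^\top\beta_B$ satisfies $|\tau_B|\le LH^s$ on $B$. Then $|\beta_B|\le C$, because $|\tau|\le2$. On $Q\subset B$, the function $\tau_B$ is within $Lh^s$ of a polynomial $p'_Q$ of degree at most $q$, and $|p'_Q|\le2LH^s$ there. Hence, on $Q$,
\[
|\tau_B\pi-p'_Qp_Q|\le Lh^s+2L^2H^sh^r\le Ch^s .
\]
By \eqref{eq:reduced}, the regression of $Y-Tb_B^\top\beta_B$ on $X$ equals $f+\tau_B\pi$ on $B$. So \eqref{eq:poly} and Step~1 give $|S_B(Y)-G_B\beta_B|\le Ch^{s-r}$. The vector $\beta_B^*=G_B^{-1}S_B(Y)$ therefore satisfies
\begin{equation}\label{eq:star}
|\beta_B^*|\le C,\qquad \sup_B|\tau-b_B^\top\beta_B^*|\le C\delta ,
\end{equation}
where the supremum is over the points of $B$.

\medskip\noindent\textbf{Step 3: noise.} Let $W$ be $Y$ or a component of $T\sum_Bb_B(X)$. Then $|W|\le1$, and $|v_Q(W)|\le Ch^{r+d/2}$ by \eqref{eq:poly}. Given vectors $w_B$, apply \eqref{eq:bilinear} with the entries of $\Delta$ equal to $w_B^\top b_B(x_Q)$ on the coordinates of each $Q\subset B$. Each cube has a bounded number of coordinates, since $l-j$ is constant. For folds of size $m$, \eqref{eq:balance} gives
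\begin{equation}\label{eq:noise}
\Var\Big(\sum_Bw_B^\top\hat S_B(W)\Big)\le\frac C{H^d}\Big(\frac1{mh^{2r}}+\frac1{m^2h^{4r+d}}\Big)\sum_B|w_B|^2\le C\Big(\frac nm\Big)^2\eta^2\sum_B|w_B|^2 .
\end{equation}
The matrices $R_B$ use $m\asymp n/\log n$, and there are at most $n$ blocks. The bound for medians shows that, with probability at least $1-1/n$,
\[
|R_B|\le C\quad\text{and}\quad|F_B|\le C\eta\log n\quad\text{for all }B,\qquad\text{where }F_B=\mathrm{Id}-R_BG_B .
\]
The complementary event adds at most $16/n$ to the mean squared error. From now on we condition on matrices $R_B$ that satisfy these bounds.

\medskip\noindent\textbf{Step 4: iteration.} Let $\xi_B^{(i)}=(\hat S_B^{(i)}-S_B)(Y-Tb_B^\top\beta_B^{(i)})$. Then
\begin{equation}\label{eq:recursion}
\beta_B^{(i+1)}-\beta_B^*=F_B(\beta_B^{(i)}-\beta_B^*)+R_B\xi_B^{(i)} .
\end{equation}
Given the earlier steps, $\xi^{(i)}$ has mean zero. Expand it by linearity in the finitely many variables $W$ of Step~3, and use \eqref{eq:noise} with $m\asymp n$. For fixed $w_B$ this gives
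\[
\E\Big(\sum_Bw_B^\top\xi_B^{(i)}\Big)^2\le C\eta^2\sum_B|w_B|^2\big(1+\E|\beta_B^{(i)}|^2\big).
\]
Applying this to one block at a time, induction in \eqref{eq:recursion} shows that $\E|\beta_B^{(i)}|^2\le C$ for all $B$ and all $i\le i_0$.

Now take $w_B=\E[b_B(X)]$, so that $|w_B|\le CH^d$. Unrolling \eqref{eq:recursion},
\[
\sum_Bw_B^\top(\beta_B^{(i_0)}-\beta_B^*)=-\sum_Bw_B^\top F_B^{i_0}\beta_B^*+\sum_{i<i_0}\sum_Bw_B^\top F_B^{i_0-1-i}R_B\xi_B^{(i)} .
\]
The first term is $O((\eta\log n)^{i_0})$, which is $O(\delta)$ for any fixed $i_0>2s/(2s-d)$. The second has mean square at most $C\eta^2H^d=C\delta^2$. With \eqref{eq:star}, we get $\E(\int\hat\tau\,dP_X-\psi)^2\le C\delta^2$. Averaging over the third part of the sample adds at most $C\,\E\|\hat\tau\|^2/n\le C/n\le C\delta^2$. Clipping cannot increase the error. \qed

\section{Proofs of Theorem~\ref{thm:ci}, Part 1, and Theorem~\ref{thm:local}}\label{apx:ci}
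\textbf{Theorem~\ref{thm:ci}, part 1.} Fix $l\le J$ and let $\theta=|v(T)|$. By \eqref{eq:norm}, $\theta\ge ce_l(\pi)$. By \eqref{eq:reduced}, $v(Y)=\psi v(T)+v(f)$. Moreover,
\[
|v(f)|\le C2^{-js}\le C(2^{-ls}+m^{-s/d})\le C\sigma_l,
\]
where the last step uses $s>d/2$. The vectors have $O(2^{ld})$ coordinates. By \eqref{eq:bilinear} and the choice of $M$, with probability at least $1-\alpha$ the following hold for all $l\le J$:
\begin{equation}\label{eq:event}
|E_l-\theta^2|\le C\big(\theta m^{-1/2}+\nu_l\big),\qquad
|A_l-\psi\theta^2|\le C\big(\sigma_l\theta+\sigma_lm^{-1/2}+\nu_l\big).
\end{equation}
Since $1/m\le\nu_l$, the first bound implies $|E_l-\theta^2|\le\theta^2/2+C_0\nu_l$ for a constant $C_0$. Take $C_1=4C_0$.

If $E_l\ge C_1\nu_l$, then $\theta^2\le3E_l$ and $m^{-1/2}\le C\sqrt{E_l}$. So \eqref{eq:event} gives $|A_l-\psi E_l|\le C_2(\sigma_l\sqrt{E_l}+\nu_l)$ for a suitable $C_2$. This proves $\psi\in I$.

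If $\theta^2\ge4C_1\nu_l$, then $E_l\ge\theta^2/4\ge C_1\nu_l$, and the constraint at level $l$ gives
\[
|I|\le C\big(\sigma_l/\theta+\nu_l/\theta^2\big).
\]
For smaller $\theta$, the same bound holds because $|I|\le4$. The terms of $\rho_m$ with $l>J$ are at least one. Hence $|I|\le C\rho_m(e(\pi))$. Finally, $\rho_m\le(n/m)\rho_n$ and $n/m\asymp\log\log n$. \qed

\medskip\noindent\textbf{Theorem~\ref{thm:local}.} Take $j=l-1$ throughout. From half of the sample, compute the coordinatewise median $\tilde v$ of $C\log n$ copies of $\hat v(T)$, with folds of size $m'\asymp n/\log n$. Do this for every level with $2^{jd}\le m'$. There are $O(n)$ coordinates in total. With probability at least $1-\alpha/2$, all of them are within $\zeta=C/\sqrt{m'}$ of the corresponding coordinates of $v(T)$. Condition on such a first half.

For each of these levels and each threshold $t'\in\{2\zeta,4\zeta,\dots\}$, let $z$ have the coordinates $\operatorname{sign}(\tilde v)\one\{|\tilde v|\ge t'\}$, and let $N=|z|^2$. There are $O(\log^2n)$ choices with $N\ge1$. For each of them,
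\[
z^\top v(T)\ge Nt'/2,\qquad |z^\top v(f)|\le CN2^{-l(s+d/2)},
\]
where the second bound is \eqref{eq:poly}. From the second half, compute the medians $A$ and $E$ of $C\log\log n$ copies of $z^\top\hat v(Y)$ and $z^\top\hat v(T)$, with folds of size $m\asymp n/\log\log n$. With probability at least $1-\alpha/2$, all these medians are within $C\sqrt{N/m}$ of $z^\top v(Y)$ and $z^\top v(T)$. Let $I'$ be the set of $\tilde\psi\in[-2,2]$ such that
\[
|A-\tilde\psi E|\le C_3\big(N2^{-l(s+d/2)}+\sqrt{N/m}\big)
\]
for every choice. For large $C_3$, it contains $\psi$. Furthermore,
\begin{equation}\label{eq:sparse}
|I'|\le\frac C{t'}\big(2^{-l(s+d/2)}+(mN)^{-1/2}\big).
\end{equation}
Indeed, either $E\ge Nt'/4$, or $t'\sqrt{mN}\le C$ and \eqref{eq:sparse} follows from $|I'|\le4$.

Now let $t\ge C\sqrt{\log n/n}$ with $C$ large, and suppose $N_l(t)\ge1$. Then $t^2\le\Lambda2^{-jd}$, so the level is among those used. By \eqref{eq:norm}, each of the $N_l(t)$ cubes has a coordinate of $v(T)$ of size at least $ct$. Some threshold $t'$ lies in $(ct/4,ct/2]$, and it selects all of these coordinates. Thus $N\ge N_l(t)$, and \eqref{eq:sparse} gives the claim. \qed

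\section{Proofs of the Lower Bounds}\label{apx:lower}
In this appendix $X$ is uniform. For a bounded function $\omega$ on the unit cube, let $\omega_Q$ be its copy on the cube $Q$, with the same amplitude. A \emph{layer} of level $j$ with shape $\omega$ and amplitude $a_j$ is a function $a_j\sum_Q\varepsilon_Q\omega_Q$, where $Q$ runs over the cubes of level $j$ and $\varepsilon_Q=\pm1$.

The next lemma chooses the confounding so that a subject's own treatment adds no information about the effect. Only the part of the propensity score that can be predicted at a new point remains visible.

\begin{lemma}\label{lem:hide}(Hiding an effect.)
Let $\pi=g+u$ take values in $[1/4,3/4]$, where $g$ is fixed and $u$ is a random function with $|u|\le1$. Let $0<\delta\le1/16$ and $\delta g\in\cH^s(L)$. For each value of $u$, there are two distributions with propensity score $\pi$ that satisfy Assumptions 1--3. The first is unconfounded and has $Y(1)=Y(0)$, and the second has $Y(1)=Y(0)+\delta$. The laws $P_0$ and $P_1$ of the sample, averaged over $u$, satisfy
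\begin{equation}\label{eq:kl}
\KL(P_1\,\|\,P_0)\le16\,n\delta^2\,\E_1\big\|\E_1[u\mid\cD]\big\|^2 .
\end{equation}
If $u=\sum_ju_j$ is a sum of layers of a fixed shape with independent fair signs, then
\begin{equation}\label{eq:layer}
\E_1\big\|\E_1[u_j\mid\cD]\big\|^2\le C\min\{a_j^2,\ na_j^42^{-jd}\}.
\end{equation}
\end{lemma}

\begin{proof}
In the first distribution, $Y(0)=Y(1)$ is uniform on $\{\pm1/2\}$ and independent of $(X,T)$. In the second, for $y=\pm1$, let
\begin{equation}\label{eq:alt}
P(T=1,Y=\tfrac y2\mid X)=\frac{\pi(X)}2+y\delta u(X),\qquad P(T=0,Y=\tfrac y2\mid X)=\frac{1-\pi(X)}2,
\end{equation}
and define $Y(t)=Y+\delta(t-T)$. All four probabilities are at least $1/16$. We have $\E[Y\mid X]=\delta u(X)$, so $f=\delta u-\delta\pi=-\delta g$. The assumptions therefore hold.

The pairs $(X_i,T_i)_{i\le n}$ have the same joint law under $P_0$ and $P_1$. Let $\mathcal G_i$ be generated by $(X_k,T_k)_{k\ne i}$ and $(Y_k)_{k<i}$. By the chain rule and $\KL\le\chi^2$,
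\[
\KL(P_1\,\|\,P_0)\le4\sum_i\E_1\big(\E_1[Y_i\mid\mathcal G_i,X_i,T_i]\big)^2 .
\]
Let $\bar u_i$ and $\bar\pi_i$ be the posterior means of $u$ and $\pi$ given $\mathcal G_i$. Observation $i$ is independent of $\mathcal G_i$ given $u$, and $X_i$ is independent of $(u,\mathcal G_i)$. So \eqref{eq:alt} gives
\[
\E_1[Y_i\mid\mathcal G_i,X_i,T_i]=\delta\,T_i\,\bar u_i(X_i)/\bar\pi_i(X_i).
\]
Since $\bar\pi_i\ge1/4$, its second moment is at most $4\delta^2\E_1\|\bar u_i\|^2$. By Jensen's inequality, conditioning on all of $\cD$ can only increase $\E_1\|\bar u_i\|^2$. This proves \eqref{eq:kl}.

For \eqref{eq:layer}, the functions $\omega_Q$ of one level have disjoint supports. It therefore suffices to show that $\E_1(\E_1[\varepsilon_Q\mid\cD])^2\le\min\{1,Cna_j^22^{-jd}\}$. Revealing all other signs can only increase the left side. Given these signs, let $p_\pm$ be the densities of the sample for $\varepsilon_Q=\pm1$. The squared posterior mean then has expectation
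\[
\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le Cna_j^22^{-jd}.
\]
The last step holds because squared Hellinger distance is subadditive over observations, and flipping $\varepsilon_Q$ changes \eqref{eq:alt} by $O(a_j)$ on a set of volume $2^{-jd}$.
\end{proof}

Suppose that the right side of \eqref{eq:kl} is at most $1/8$. By Pinsker's inequality, $P_0$ and $P_1$ are within $1/4$ in total variation. Every estimator then has error at least $\delta/2$, with probability at least $3/8$, under one of the distributions in the lemma. It remains to choose $g$ and $u$.

\medskip\noindent\textbf{Shapes.} Fix a nonzero $\tilde\omega\in V_1$ that is orthogonal to $V_0$. Smooth functions with compact support in $(0,1)^d$ are dense in $L^2$, so $\Pi_1$ maps them onto the finite-dimensional space $V_1$. Choose such a function $\omega$ with $\Pi_1\omega=\tilde\omega$, and rescale both so that $\|\omega\|=1$. Then $\omega$ is orthogonal to all polynomials of degree at most $2q$.

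Let $0<\gamma\le s$. For layers of shape $\omega$ with arbitrary signs,
\begin{equation}\label{eq:smooth}
a_j\le a2^{-j\gamma}\text{ for all }j\quad\Longrightarrow\quad\text{the sum of the layers lies in }\cH^\gamma(Ca).
\end{equation}
To see this on a cube of side $h$, replace each layer with $2^{-j}\ge h$ by its Taylor polynomial of degree $q$, at a cost of $Ca_j(2^jh)^{q+1}$. Replace each other layer by zero, at a cost of $Ca_j$. These costs sum to at most $Cah^\gamma$, because $0<\gamma<q+1$.

\medskip\noindent\textbf{Lower bound in Theorem~\ref{thm:ate}.} Let $\pi$ be $1/2$ plus the layers of shape $\omega$ and amplitude $a_j=a2^{-jr}$ at the levels $j=0,j_1,2j_1,\dots$. Here $a$ is a small constant and $j_1$ is a large one. For all signs, $1/4\le\pi\le3/4$, and $\pi\in\cH^r(L)$ by \eqref{eq:smooth}.

Let $Q$ be a cube at one of these levels $j$, and let $p$ have degree at most $2q$. Expand the coarser layers by Taylor's formula on $Q$ and bound the finer ones by their amplitudes. With $k$ running over the levels used,
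\[
2^{jd}\Big|\int(\pi-p)\,\omega_Q\,dx\Big|\ge a_j-C\sum_{k<j}a_k2^{-(j-k)(q+1)}-C\sum_{k>j}a_k\ge\frac{a_j}2
\]
if $j_1$ is large. By the Cauchy--Schwarz inequality, $\int_Q(\pi-p)^2dx\ge a_j^22^{-jd}/4$. Every dyadic cube contains such a $Q$ fewer than $j_1$ levels further down. Hence $\pi$ is $r$-rough for all signs, provided $\kappa$ is small enough.

Let $h=n^{-1/\max\{2s,\,s+r+d/2\}}$ and $\delta=c_1h^{s-r}$. Let $g$ be $1/2$ plus the layers with $2^{-j}\ge h$, with fixed signs. Let $u$ be the sum of the other layers, with independent fair signs. The layers of $g$ satisfy $\delta a_j\le c_1a2^{-js}$, so $\delta g\in\cH^s(L)$ for small $c_1$. By \eqref{eq:kl}, \eqref{eq:layer} and Minkowski's inequality,
\[
\KL(P_1\,\|\,P_0)\le Cn\delta^2\min\{h^{2r},nh^{4r+d}\}=Cc_1^2\min\{nh^{2s},\,n^2h^{2s+2r+d}\}=Cc_1^2 .
\]
This is at most $1/8$ for small $c_1$, which proves the lower bound. Fixing all signs and taking $h=n^{-1/(2s)}$ shows in the same way that $n^{-(s-r)/(2s)}$ is a lower bound when $\pi$ is known. \qed

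\medskip\noindent\textbf{Theorem~\ref{thm:ci}, part 2.} Let $\rho=\rho_n(e)$ and $\delta=c_1\rho/\sqrt{\log n}$. Call $l$ \emph{absorbed} if $\rho e_l\le3\cdot2^{-ls}$. By the definition of $\rho$, every other $l$ satisfies
\begin{equation}\label{eq:hidden}
n\rho^2\min\{e_l^2,\ ne_l^42^{-ld}\}\le9 .
\end{equation}
For each $l\ge1$ we add to $1/2$ one layer of level $l-1$. If $l$ is absorbed, the layer has shape $\omega$ and fixed signs, and it belongs to $g$. Otherwise it has shape $\tilde\omega$ and independent fair signs, and it belongs to $u$.

The amplitudes are chosen in increasing order of $l$. A layer of level $j$ and either shape is orthogonal to $V_j$, and one of shape $\tilde\omega$ also lies in $V_{j+1}$. So $(\Pi_l-\Pi_{l-1})\pi$ has only two contributions: one from the new layer, and a nonrandom one from the earlier layers of $g$. If the latter has norm at least $e_l$, set $a_{l-1}=0$. Otherwise set $a_{l-1}=2e_l/\|\tilde\omega\|$, so that the former has norm $2e_l$. In both cases $e_l(\pi)\ge e_l$ for all signs. Since $\sum_le_l\le c$, the series converges uniformly, $|u|\le1$ and $1/4\le\pi\le3/4$.

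The layers of $g$ satisfy $\delta a_j\le Cc_12^{-js}$, so $\delta g\in\cH^s(L)$ for small $c_1$ by \eqref{eq:smooth}. The layers of $u$, and hence their posterior means, lie in mutually orthogonal spaces. Apply \eqref{eq:kl} and \eqref{eq:layer}, using \eqref{eq:hidden} for the $O(\log n)$ levels with $2^{ld}\le n^2$:
\[
\KL(P_1\,\|\,P_0)\le C\,\frac{\delta^2}{\rho^2}\log n+C\delta^2\sum_{l:\,2^{ld}>n^2}n^22^{-ld}\le Cc_1^2 .
\]
This is at most $1/8$ for small $c_1$, which completes the proof. \qed

\end{document}
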